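# Periodic Indefinite Proximal Augmented Lagrangian Method: Step Sizes Beyond the Optimal Constant Bound and an Application to Full Jacobian Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Ma and Yuan proved that the augmented Lagrangian method with dual step size $\gamma\in(0,2)$ and an indefinite proximal term converges when the proximal parameter $\tau$ exceeds $(2+\gamma)/4$, and that no smaller constant bound is possible. We let $\tau$ vary periodically and leave the rest of the method unchanged. We consider linearly constrained convex problems that have a saddle point. If $\tau$ alternates between two values whose ratio is at most $\min\{(3+\gamma)/(1+\gamma),\,2/\gamma\}$, then the exact condition for convergence on all such problems is the same bound, imposed only on the average of the two values. As a result, for every $\gamma\in(0,2)$ the mean primal step size $1/\tau$ can exceed the best constant one. For $\gamma=1$, alternating between $1$ and $1/2$ raises it from $4/3$ to $3/2$. With longer periods the gain is unbounded as $\gamma\to0$: for all sufficiently small $\gamma$, a mean step size of order $\gamma^{-0.09}$ is attained. No periodic choice attains $4/\gamma$. The results also apply to the full Jacobian splitting of multi-block problems whose blocks have full column rank.

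**Keywords:** Convex programming, augmented Lagrangian method, indefinite proximal term, periodic step sizes, long steps, Jacobian splitting

## 1 Introduction

This paper concerns the problem

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $\theta$ is a closed proper convex function on $\mathbb R^n$, $\mathcal X$ is a closed convex set, $A\in\mathbb R^{l\times n}$ and $b\in\mathbb R^l$. We assume that the Lagrangian $\theta(x)-\langle\lambda,Ax-b\rangle$ has a saddle point on $\mathcal X\times\mathbb R^l$. For $\beta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2 .$$

The augmented Lagrangian method (ALM) [10, 14] alternates between minimizing $\mathcal L_\beta$ in $x$ and updating $\lambda$. Its proximal version [15] adds a quadratic term to the primal subproblem. We study the scheme

$$\begin{cases}x^k=\arg\min\big\{\mathcal L_\beta(x,\lambda^{k-1})+\frac12\|x-x^{k-1}\|^2_{D_k}\ \big|\ x\in\mathcal X\big\},\\[1mm] \lambda^k=\lambda^{k-1}-\gamma\beta(Ax^k-b),\end{cases}\tag{1.2}$$

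with

$$D_k=\tau_kM-\beta A^TA,\qquad M\succ\beta A^TA,\qquad \tau_k>0 .$$

Here $\|x\|_D^2=x^TDx$, even if $D$ is indefinite. Each subproblem is strongly convex. When $M$ is a multiple of the identity, (1.2) is the linearized ALM, and its subproblem is a proximal step of length proportional to $p_k=1/\tau_k$. We call $p_k$ the *primal step size*.

We say that $\{\tau_k\}$ is *admissible* for $\gamma$ if (1.2) converges to a saddle point for every problem (1.1), every $\beta>0$, every $M\succ\beta A^TA$ and every starting point. The main result of He, Ma and Yuan [9, Theorem 3.6 and Section 4] states that, for $\gamma\in(0,2)$, a constant sequence $\tau_k\equiv\tau$ is admissible if and only if

$$\tau\ge\bar\tau:=\frac{2+\gamma}4 .\tag{1.3}$$

Their positive definite matrix $\mathcal D$ is our $\tau(M-\beta A^TA)$. They write (1.3) as a strict inequality; the two forms are equivalent after rescaling $M$, because $M\succ\beta A^TA$ is strict. The largest constant primal step size is therefore $4/(2+\gamma)$.

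Later work has carried this bound to other methods. Li and Yan [12] obtained the factor $4/3$ for a primal-dual algorithm. With constant parameters, the linearized ALM is an instance of the Chambolle–Pock method [5] with extrapolation parameter $1/\gamma$. Banert, Upadhyaya and Giselsson [2] proved the counterpart of (1.3) for that method, and Upadhyaya [16] treated the range corresponding to $\gamma\ge2$ under a more restrictive condition. For $\gamma\in(0,2)$ and constant parameters, (1.3) cannot be improved. Variable steps are usually obtained from a line search, as in [13], or by requiring the changes of the proximal matrix to be summable.

We ask whether a sequence $\{\tau_k\}$, fixed in advance and independent of the problem, can do better than (1.3). For a sequence of period $N$, we measure this by the *mean step size*

$$\bar p=\frac1N\sum_{k=1}^N\frac1{\tau_k}.$$

Our first result shows that, for two alternating values, (1.3) is a condition on their average.

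**Theorem 1.1.** *Let $\gamma\in(0,2)$. Let $\tau_k=\tau_+$ for odd $k$ and $\tau_k=\tau_->0$ for even $k$, where*

$$1\le\frac{\tau_+}{\tau_-}\le\nu(\gamma):=\min\Big\{\frac{3+\gamma}{1+\gamma},\ \frac2\gamma\Big\}.\tag{1.4}$$

*Then $\{\tau_k\}$ is admissible if and only if*

$$\frac{\tau_++\tau_-}2\ge\frac{2+\gamma}4 .\tag{1.5}$$

The case $\tau_+=\tau_-$ is the theorem of [9]. The extreme choices allowed by Theorem 1.1 are as follows.

| Range of $\gamma$ | $(\tau_+,\tau_-)$ | Mean step size $\bar p$ | Ratio to $4/(2+\gamma)$ |
|---|---|---|---|
| $0<\gamma\le1$ | $\big(\frac{3+\gamma}4,\frac{1+\gamma}4\big)$ | $\frac{4(2+\gamma)}{(1+\gamma)(3+\gamma)}$ | $1+\frac1{(1+\gamma)(3+\gamma)}$ |
| $1\le\gamma<2$ | $\big(1,\frac\gamma2\big)$ | $\frac{2+\gamma}{2\gamma}$ | $1+\frac{(2-\gamma)^2}{8\gamma}$ |

Thus the optimal constant step size is exceeded for every $\gamma\in(0,2)$. Corollary 3.4 shows that $\bar p$ is the quantity that enters the $O(1/k)$ ergodic bound.

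Our second result shows that longer periods give an unbounded gain as $\gamma\to0$, whereas constant step sizes always stay below $2$. Put $\rho=1+\sqrt2$ and $\alpha=\log_7(\rho/2)=0.0967\ldots$.

**Theorem 1.2.** *There is an absolute constant $\delta_0>0$ such that, for every $\gamma\in(0,\delta_0]$, some periodic sequence is admissible and has*

$$\bar p\ge\rho^{-1}(\delta_0/\gamma)^{\alpha}.$$

*For every $\gamma>0$, every admissible periodic sequence has $\bar p<4/\gamma$.*

These statements do not follow by applying the analysis of [9] to each step. Indeed, a periodic sequence can fail to be admissible even if all of its terms satisfy (1.3); see Proposition 4.3.

The use of occasional long steps comes from unconstrained minimization. It goes back to Young [18] for quadratic functions. For general convex functions it was developed by Grimmer [7] and by Altschuler and Parrilo [1], and it was extended to the proximal gradient method by Bok and Altschuler [3] and to the relaxed proximal point method in [17]. The recursion in Section 5 is a variant of the silver schedule of [1, 3], and the block inequality used there is modeled on the composable inequalities of Grimmer, Shu and Wang [8]. Combining inequalities between several iterates is the standard device of performance estimation [6]. The additional difficulty in (1.2) is that the multiplier moves with a constant step while the primal step varies, so the primal-dual coupling terms no longer cancel. We are not aware of an earlier result in which a prescribed periodic sequence passes the bound (1.3) on all problems (1.1).

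Section 2 collects preliminaries. Section 3 proves the sufficiency of (1.5), and Section 4 proves the negative results. Section 5 treats longer periods. Section 6 applies the results to Jacobian splitting, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Variational characterization

Let $f$ equal $\theta$ on $\mathcal X$ and $+\infty$ elsewhere. A pair $(x^*,\lambda^*)$ is a saddle point if and only if $Ax^*=b$ and $A^T\lambda^*\in\partial f(x^*)$.

We make two changes of variables. First, we replace $x,A,b,\lambda$ by

$$M^{1/2}x,\qquad \sqrt\beta AM^{-1/2},\qquad \sqrt\beta\,b,\qquad \lambda/\sqrt\beta .$$

This gives $\beta=1$, $M=I$ and $\|A\|<1$.

Second, we choose a *reference pair* $(z,\mu)$ with $z\in\operatorname{dom}f$ and $Az=b$. We translate it to the origin and replace $f$ by $x\mapsto f(z+x)-f(z)-\langle\mu,Ax\rangle$. The scheme keeps its form, with $b=0$ and $f(0)=0$. If the reference pair is a saddle point, then also $f\ge0$.

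Write $r^k=Ax^k$ and $d^k=x^k-x^{k-1}$. These vectors do not depend on the reference pair. In the new variables, (1.2) reads

$$g^k:=A^T(\lambda^{k-1}-r^{k-1})-\tau_kd^k\in\partial f(x^k),\qquad\lambda^k=\lambda^{k-1}-\gamma r^k .\tag{2.1}$$

We work with (2.1) in Sections 3 and 5, and we write $u^k=(x^k,\lambda^k)$.

### 2.2 A basic lemma

**Lemma 2.1.** *Let $\{\tau_k\}$ have period $N$, and suppose that $d^k\to0$ and $r^k\to0$. Suppose also that for every saddle point $u^*$ there are $c>0$ and a nonincreasing sequence $\{V_n\}_{n\ge1}$ such that*

1. *$V_n\ge c\|u^{nN}-u^*\|^2$;*
2. *$V_n\to0$ along every subsequence on which $u^{nN}\to u^*$.*

*Then $\{u^k\}$ converges to a saddle point.*

**Proof.** By the first property, $\{u^{nN}\}$ has a cluster point $u^\infty$. Since $u^k-u^{k-1}\to0$ and $\partial f$ has a closed graph, (2.1) shows that $u^\infty$ is a saddle point. Take $u^*=u^\infty$. The second property and monotonicity give $V_n\to0$. Hence $u^{nN}\to u^\infty$, and therefore $u^k\to u^\infty$. $\square$

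## 3 Convergence with two alternating parameters

Replacing $(\tau_\pm,M)$ by $(\tau_\pm/t,\,tM)$ with $t\ge1$ does not change the scheme. We may therefore assume equality in (1.5). The case $\tau_+=\tau_-$ is (1.3). In the remaining case, (1.4) means that

$$\tau_\pm=\bar\tau\pm e,\qquad0<e\le\tfrac14\min\{1,\,2-\gamma\}.\tag{3.1}$$

In particular $\tau_+\le1$. We use the constants

$$h=\tau_+\tau_-,\qquad\eta=\frac e\gamma,\qquad\xi=e+\eta,\qquad\psi=\frac{(1-\tau_+)(\tau_-+\xi)}{2\tau_+-1},$$

$$\omega=(1-\tau_+)\Big(\psi+\frac\xi2\Big),\qquad W=\bar\tau\Big(1-\frac\gamma2\Big)+\frac{\gamma e}2-\gamma\psi .$$

### 3.1 Key theorem for convergence proof

Define

$$V^k=\frac h2\|x^k\|^2_{I-A^TA}+\frac{\bar\tau}{2\gamma}\|\lambda^k\|^2-\psi\langle\lambda^k,r^k\rangle+\omega\|r^k\|^2+\psi f(x^k).\tag{3.2}$$

The last term is omitted when $\psi=0$.

**Theorem 3.1.** *Assume (3.1). Then $W>0$, and $V^k-\psi f(x^k)$ is a positive definite quadratic form in $u^k$. Moreover, there is $c>0$ such that, for every reference pair and every even $k\ge0$,*

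$$V^{k+2}+\bar\tau\big(f(x^{k+1})+f(x^{k+2})\big)+c\big(\|d^{k+1}\|^2+\|d^{k+2}\|^2\big)+\frac W2\|r^{k+1}+r^{k+2}\|^2\le V^k .\tag{3.3}$$

### 3.2 Some inequalities

We need the two quadratic forms

$$Q(d,d')=\Big(\frac h2+\tau_+\psi\Big)\|d\|^2-\tau_+\xi\langle d,d'\rangle+\Big(\frac h2+\tau_-(\psi+\eta)\Big)\|d'\|^2$$

and

$$\begin{aligned}B(r_0,r_1,r_2)={}&\big\langle r_0,\ \tau_-r_1+\psi(r_1-r_0)-\xi(r_2-r_1)\big\rangle\\&+(1+\gamma)\big\langle r_1,\ \tau_+r_2+(\psi+\eta)(r_2-r_1)\big\rangle\\&-\frac{\gamma\bar\tau}2\|r_1+r_2\|^2-\gamma\psi\langle r_1+r_2,r_2\rangle+\Big(\omega-\frac h2\Big)\big(\|r_0\|^2-\|r_2\|^2\big).\end{aligned}$$

**Lemma 3.2.** *We have $W>0$ and $\psi^2\le2\bar\tau\omega/\gamma$, and $Q$ is positive definite.*

**Proof.** Put $m=2\tau_+-1=\gamma/2+2e$. Since $\gamma(\tau_-+\xi)=\gamma\bar\tau+e\le2\bar\tau m$, we have

$$\gamma\psi\le2\bar\tau(1-\tau_+)=\bar\tau(1-\gamma/2)-2\bar\tau e .$$

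This gives $W\ge\gamma e/2+2\bar\tau e>0$. It also gives $\psi^2\le(2\bar\tau/\gamma)(1-\tau_+)\psi\le2\bar\tau\omega/\gamma$.

The form $Q$ is positive definite if

$$\tau_-(\tau_-+2\psi)(\tau_++2\psi+2\eta)>\tau_+\xi^2.\tag{3.4}$$

Since $e\le1/4$, we have $\tau_-\ge(1+\gamma)/4\ge\gamma\xi$ and $m\le2\tau_-$. Also $\gamma+2-2\tau_+=2\tau_-$. Therefore

$$\tau_-+2\psi=\frac{\tau_-+2(1-\tau_+)\xi}m\ge\frac{2\tau_-\xi}m\ge\xi,$$

$$\tau_++2\psi+2\eta=\frac{\tau_-+2\tau_+\xi}m>\frac{\tau_+\xi}{\tau_-}.$$

Multiplying these bounds proves (3.4). $\square$

**Lemma 3.3.** *For all $r_0,r_1,r_2$,*

$$Q(r_1-r_0,\,r_2-r_1)+B(r_0,r_1,r_2)=\frac W2\|r_1+r_2\|^2+\frac{(1-\tau_+)\xi}2\|r_2-r_0\|^2.\tag{3.5}$$

**Proof.** It suffices to treat scalars. On the left-hand side, the coefficients of $r_0^2$, $r_0r_1$ and $r_0r_2$ are, respectively,

$$\omega-(1-\tau_+)\psi=\frac{(1-\tau_+)\xi}2,\qquad(1-\tau_+)(\tau_-+\xi)-(2\tau_+-1)\psi=0,\qquad-(1-\tau_+)\xi .$$

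Hence the left-hand side minus the last term of (3.5) is a quadratic form $\Sigma(r_1,r_2)$. We determine $\Sigma$ from three values, using

$$h+\tau_-\eta-(1-\tau_+)\xi=\bar\tau^2+\frac{\gamma e}4,\qquad\tau_-+(1+\gamma)\tau_+=4\bar\tau^2+\gamma e .$$

Taking $r_0=r_2$ in each evaluation, we find

$$\begin{aligned}\Sigma(1,0)&=\bar\tau^2+\frac{\gamma e}4-\frac{\gamma\psi}2-\frac{\gamma\bar\tau}2=\frac W2,\\ \Sigma(1,1)&=4\bar\tau^2+\gamma e-2\gamma\bar\tau-2\gamma\psi=2W,\\ \Sigma(-1,1)&=4\Big(\bar\tau^2+\frac{\gamma e}4\Big)-(4\bar\tau^2+\gamma e)+(8\bar\tau-4-2\gamma)\psi=0 .\end{aligned}$$

Thus $\Sigma(r_1,r_2)=\frac W2(r_1+r_2)^2$. $\square$

### 3.3 Convergence proof

**Proof of Theorem 3.1.** By Lemma 3.2, the sum of the second, third and fourth terms of (3.2) is nonnegative. Since $\|A\|<1$, the first term is positive for $x^k\ne0$. For $x^k=0$ the form reduces to $\frac{\bar\tau}{2\gamma}\|\lambda^k\|^2$. This proves positive definiteness.

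To prove (3.3), take $k=0$ without loss of generality. We may assume $V^0<\infty$. Write $f_i=f(x^i)$, $d=d^1$ and $d'=d^2$. By (2.1),

$$g^1=A^T(\lambda^0-r^0)-\tau_+d,\qquad g^2=A^T\big(\lambda^0-(1+\gamma)r^1\big)-\tau_-d'.$$

We add five subgradient inequalities with the following nonnegative weights.

| Inequality | Weight |
|---|---|
| $f_1\le\langle g^1,x^1\rangle$ | $\tau_-$ |
| $f_2\le\langle g^2,x^2\rangle$ | $\tau_+$ |
| $f_1-f_0\le\langle g^1,d\rangle$ | $\psi$ |
| $f_2-f_1\le\langle g^2,d'\rangle$ | $\psi+\eta$ |
| $f_1-f_2\le-\langle g^1,d'\rangle$ | $\xi$ |

Since $\xi-\eta=e$, the result is

$$\bar\tau(f_1+f_2)+\psi(f_2-f_0)\le\langle g^1,\tau_-x^1+\psi d-\xi d'\rangle+\langle g^2,\tau_+x^2+(\psi+\eta)d'\rangle.\tag{3.6}$$

On the right-hand side, the terms that do not involve $A$ add up to

$$\frac h2\big(\|x^0\|^2-\|x^2\|^2\big)-Q(d,d').$$

The terms that involve $\lambda^0$ add up to $\langle\lambda^0,\bar\tau(r^1+r^2)+\psi(r^2-r^0)\rangle$. Because $\lambda^2=\lambda^0-\gamma(r^1+r^2)$, this equals

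$$\frac{\bar\tau}{2\gamma}\big(\|\lambda^0\|^2-\|\lambda^2\|^2\big)+\psi\big(\langle\lambda^2,r^2\rangle-\langle\lambda^0,r^0\rangle\big)+\frac{\gamma\bar\tau}2\|r^1+r^2\|^2+\gamma\psi\langle r^1+r^2,r^2\rangle .$$

The remaining terms are the negatives of the first two terms of $B(r^0,r^1,r^2)$. Hence (3.6) is equivalent to

$$V^2+\bar\tau(f_1+f_2)+Q(d,d')+B(r^0,r^1,r^2)\le V^0 .$$

The difference $Q(d,d')-Q(Ad,Ad')$ is the form $Q$ evaluated in the inner product defined by $I-A^TA$. By Lemma 3.2, it is at least $c(\|d\|^2+\|d'\|^2)$ for some $c>0$. By Lemma 3.3,

$$Q(Ad,Ad')+B(r^0,r^1,r^2)\ge\frac W2\|r^1+r^2\|^2 .$$

This proves (3.3). $\square$

**Proof of sufficiency in Theorem 1.1.** Take any saddle point as the reference pair, so that $f\ge0$. The value $V^2$ is finite. Summing (3.3) over $k=2,4,\dots$ shows that

$$f(x^k)\to0,\qquad d^k\to0,\qquad r^{2n+1}+r^{2n+2}\to0 .$$

Since $r^k-r^{k-1}=Ad^k$, we obtain $r^k\to0$. Lemma 2.1 now applies with $V_n=V^{2n}$. $\square$

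### 3.4 Convergence rate

We state the rate in the original variables.

**Corollary 3.4.** *Assume (3.1), let $x^*$ solve (1.1), and put*

$$\bar x^n=\frac{\bar\tau\sum_{k=1}^{2n}x^k+\psi x^{2n}}{2n\bar\tau+\psi}.$$

*For every $\lambda\in\mathbb R^l$,*

$$\theta(\bar x^n)-\theta(x^*)-\langle\lambda,A\bar x^n-b\rangle\le\frac{V^0}{2n\bar\tau+\psi},$$

*where $V^0$ is formed with the reference pair $(x^*,\lambda)$. It is finite if $x^0\in\operatorname{dom}f$ or $\psi=0$. In particular, let $\gamma\in[1,2)$ and $(\tau_+,\tau_-)=(1,\gamma/2)$. Then $\bar x^n$ is the ordinary average, and the bound equals*

$$\frac1{4n}\Big(\frac{\|x^0-x^*\|^2_{M-\beta A^TA}}{\bar p}+\frac{\|\lambda^0-\lambda\|^2}{\gamma\beta}\Big),\qquad\bar p=\frac{2+\gamma}{2\gamma}.$$

**Proof.** Sum (3.3) over $k=0,2,\dots,2n-2$. Then use $V^{2n}\ge\psi f(x^{2n})$ and Jensen's inequality. If $\tau_+=1$, then $\psi=\omega=0$, and in all cases $\bar p=\bar\tau/h$. $\square$

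## 4 Optimality of the formula (1.5) and limits of periodic parameters

We use the test problem of [9], namely $\min\{0\mid x=0,\ x\in\mathbb R\}$. Take $\beta=1$ and $M=1/s$ with $s\in(0,1)$. The only saddle point is the origin, and (1.2) becomes $u^k=T_ku^{k-1}$, where

$$T_k=\begin{pmatrix}1-a_k&a_k\\-\gamma(1-a_k)&1-\gamma a_k\end{pmatrix},\qquad a_k=\frac s{\tau_k}.\tag{4.1}$$

For an admissible sequence of period $N$, the matrix $T_N\cdots T_1$ must have spectral radius less than $1$ for every $s\in(0,1)$.

**Proposition 4.1.** *If (1.5) fails, then the alternating sequence is not admissible, whatever the ratio $\tau_+/\tau_-$.*

**Proof.** A direct computation gives

$$\det(I-T_2T_1)=\gamma\big(2(a_1+a_2)-(2+\gamma)a_1a_2\big)=\gamma a_1a_2\Big(\frac{2(\tau_++\tau_-)}s-(2+\gamma)\Big).\tag{4.2}$$

If (1.5) fails, this is negative for $s$ close to $1$. Then $T_2T_1$ has a real eigenvalue greater than $1$. $\square$

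This completes the proof of Theorem 1.1. The next proposition gives the second assertion of Theorem 1.2.

**Proposition 4.2.** *An admissible sequence of period $N$ satisfies $\bar p\le4N/(1+\gamma N)<4/\gamma$.*

**Proof.** The function $q(s)=\operatorname{tr}(T_N\cdots T_1)$ is a polynomial of degree at most $N$, and $|q|\le2$ on $[0,1]$. Write $T_k=U+sp_kvw^T$, where

$$U=\begin{pmatrix}1&0\\-\gamma&1\end{pmatrix},\qquad v=\begin{pmatrix}1\\-\gamma\end{pmatrix},\qquad w=\begin{pmatrix}-1\\1\end{pmatrix}.$$

Then

$$q'(0)=N\bar p\;w^TU^{N-1}v=-N\bar p\,(1+\gamma N).$$

Markov's inequality [4] states that $\max_{[0,1]}|q'|\le2N^2\max_{[0,1]}|q|$ for polynomials of degree at most $N$. Hence $N\bar p(1+\gamma N)\le4N^2$. $\square$

The order in which the parameters are used also matters.

**Proposition 4.3.** *For any $\gamma>0$ and any two distinct positive numbers $\tau',\tau''$, some periodic sequence with values in $\{\tau',\tau''\}$ is not admissible.*

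**Proof.** In the variables $(x,\sqrt s\,\lambda)$, a step of size $p$ has the matrix

$$I+\sqrt s\begin{pmatrix}0&p\\-\gamma&0\end{pmatrix}+O(s).$$

As $s\to0$, its power with exponent $\lfloor\pi/(2\sqrt{s\gamma p})\rfloor$ tends to

$$\begin{pmatrix}0&\sqrt{p/\gamma}\\-\sqrt{\gamma/p}&0\end{pmatrix}.$$

Form one period from such a run with $p=1/\tau'$, followed by such a run with $p=1/\tau''$. The product of the two limits has eigenvalues $-\sqrt{\tau'/\tau''}$ and $-\sqrt{\tau''/\tau'}$. So the spectral radius over one period exceeds $1$ for small $s$. $\square$

## 5 Convergence with longer periods

### 5.1 Key theorem

Define lists of step sizes recursively by

$$S_0=(1),\qquad S_{j+1}=(S_j,\ \rho^{j-1},\ S_j).$$

The list $S_j$ has $N_j=2^{j+1}-1$ entries, all at least $1/\rho$. Since $\rho^2=2\rho+1$, their sum is $P_j=\rho^j$.

**Theorem 5.1.** *There is an absolute constant $\delta_0>0$ with the following property. If $J\ge0$ and $0<\gamma\le\delta_07^{-J}$, then the sequence obtained by letting $1/\tau_k$ run periodically through $S_J$ is admissible.*

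For $\gamma\le\delta_0$, take $J=\lfloor\log_7(\delta_0/\gamma)\rfloor$. Then

$$\bar p\ge\tfrac12(\rho/2)^J\ge\rho^{-1}(\delta_0/\gamma)^\alpha .$$

So Theorem 5.1 gives the first assertion of Theorem 1.2.

Throughout this section we write $N=N_J$, $P=P_J$ and $\delta=7^J\gamma$. The reference pair is a saddle point. The letter $C$ denotes absolute constants, which may change from line to line. We take $\delta_0\le1/2$ and reduce it finitely many times. Note that $NP\le2\cdot7^J$.

### 5.2 Some inequalities

Put

$$F_k(z)=f(z)-\langle\lambda^k,Az\rangle+\tfrac12\|Az\|^2 .$$

For $k\ge1$, (2.1) gives

$$G^k:=g^k-A^T(\lambda^k-r^k)=-\tau_kd^k+A^TAd^k+\gamma A^Tr^k\in\partial F_k(x^k).\tag{5.1}$$

Let $\sigma_k=\|G^k\|$.

**Lemma 5.2.** *For $k\ge2$ and $z\in\operatorname{dom}f$,*

$$\tfrac12\|x^k-z\|^2+p_k\big(F_{k-1}(x^k)-F_{k-1}(z)\big)+\tfrac12\|d^k\|^2-\tfrac{p_k}2\|Ad^k\|^2\le\tfrac12\|x^{k-1}-z\|^2,\tag{5.2}$$

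$$\tfrac12\|x^k-z\|^2+p_k\big(F_{k-1}(x^{k-1})-F_{k-1}(z)\big)+\tfrac12\|d^k\|^2-p_k\sigma_{k-1}\|d^k\|\le\tfrac12\|x^{k-1}-z\|^2.\tag{5.3}$$

*Moreover, $\|d^k\|\le p_k\sigma_{k-1}$.*

**Proof.** Bound $f$ below by its linearization at $x^k$ with subgradient $g^k$. Bound the quadratic part of $F_{k-1}$ below by its linearization at $x^{k-1}$. By (2.1), this gives

$$F_{k-1}(z)\ge F_{k-1}(x^k)-\tfrac12\|Ad^k\|^2+\tau_k\langle d^k,x^k-z\rangle,$$

which is (5.2). Convexity of $f$ also gives

$$F_{k-1}(x^k)-\tfrac12\|Ad^k\|^2\ge F_{k-1}(x^{k-1})+\langle G^{k-1},d^k\rangle,$$

and (5.3) follows. The last assertion is (5.3) with $z=x^{k-1}$. $\square$

Now fix a period other than the first, and renumber its iterates as $x^0,\dots,x^N$. Put

$$Z=\{x^0,\dots,x^N\},\qquad R=\max_{0\le k\le N}\|x^k-x^0\|,\qquad\varepsilon=\gamma(\|r^0\|+R)^2 .$$

Since $\|Az\|\le\|r^0\|+R$ on $Z$, the multiplier update gives

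$$|F_k(z)-F_i(z)|\le|k-i|\,\varepsilon\qquad(z\in Z,\ 0\le i,k\le N).\tag{5.4}$$

**Lemma 5.3.** *There are constants $K_j\le C7^j$ with the following property. If the steps leading from $x^i$ to $x^k$ within the period form the list $S_j$, then for all $z\in Z$,*

$$\tfrac12\|x^k-z\|^2+P_j\big(F_i(x^k)-F_i(z)\big)+\tfrac12P_j^2\sigma_k^2\le\tfrac12\|x^i-z\|^2+K_j\varepsilon.\tag{5.5}$$

**Proof.** For $j=0$ we have $p_k=1$. By (5.1),

$$\sigma_k\le\|(I-A^TA)d^k\|+\gamma(\|r^0\|+R).$$

Since $\|d^k\|\le2R$, it follows that $\frac12\sigma_k^2\le\frac12\|d^k\|^2_{I-A^TA}+3\varepsilon$. Hence (5.2) gives (5.5) with $K_0=3$.

Now consider a list $S_{j+1}$ that starts at $x=x^i$. Let $a$ be the point reached after the first copy of $S_j$. Let $a^+$ be the point reached after the middle step $p=P_j/\rho$, and let $y$ be the final point. Denote by $\sigma$ and $\sigma'$ the values of $\sigma_k$ at $a$ and at $y$. Put

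$$F=F_i,\qquad t=\|a^+-a\|\le p\sigma,\qquad\Delta=F(a)-F(y).$$

We write all inequalities in terms of $F$. By (5.4), changing the index of the function in an instance of (5.3) or (5.5) costs at most $2P_jN_{j+1}\varepsilon$. Put

$$E=(2K_j+4P_jN_{j+1})\varepsilon .$$

First, add (5.5) for the two copies of $S_j$ and (5.3) for the middle step. This gives

$$\begin{aligned}\tfrac12\|y-z\|^2&+P_{j+1}\big(F(y)-F(z)\big)+(P_j+p)\Delta\\&+\tfrac12P_j^2(\sigma^2+\sigma'^2)-p\sigma t+\tfrac12t^2\le\tfrac12\|x-z\|^2+E.\end{aligned}\tag{5.6}$$

Next, add (5.5) for the second copy with $z=a$, the same inequality with $z=y$, and (5.3) for the middle step with $z=y$. The squared distances cancel, and we obtain

$$P_j^2\sigma'^2-(P_j-p)\Delta-p\sigma t\le E.\tag{5.7}$$

Add $\rho$ times (5.7) to (5.6). The terms in $\Delta$ cancel because $\rho(P_j-p)=P_j+p$. The coefficient of $\sigma'^2$ becomes $(\frac12+\rho)P_j^2=\frac12P_{j+1}^2$. The terms in $\sigma$ and $t$ add up to

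$$\tfrac12\rho^2p^2\sigma^2-(1+\rho)p\sigma t+\tfrac12t^2=\tfrac12(p\sigma-t)(\rho^2p\sigma-t)\ge0 .$$

Thus (5.5) holds for $j+1$ with

$$K_{j+1}=(1+\rho)(2K_j+4P_jN_{j+1}).$$

Since $2(1+\rho)<7$, $P_jN_{j+1}\le4(2\rho)^j$ and $2\rho<7$, we have $K_j\le C7^j$. $\square$

Put $X=\|r^0\|^2$ and $Y=P^2\sigma_0^2$.

**Lemma 5.4.** *If $\delta_0$ is small enough, then*

$$R^2\le C(Y+\delta X),\qquad7^J\varepsilon\le C\delta(X+Y).$$

**Proof.** By induction on $J$, every point of $Z$ is reached from $x^0$ by a concatenation of pieces $(S_j,\rho^{j-1})$ with distinct $j<J$, possibly followed by one list $S_0$.

For each piece, add (5.5) and (5.3) with $z=x^0$. In the notation of the previous proof,

$$\tfrac12P_j^2\sigma^2-p\sigma t+\tfrac12t^2\ge0,\qquad F_0(a)-F_0(x^0)\ge-\sigma_0R .$$

Together with (5.4), these show that the piece increases $\frac12\|\cdot-x^0\|^2$ by at most

$$(P_j+p)(\sigma_0R+2N\varepsilon)+K_j\varepsilon .$$

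A final list $S_0$ obeys the same bound with $j=0$ and $p=0$. The steps involved add up to at most $P$, so

$$\tfrac12R^2\le P\sigma_0R+C7^J\varepsilon .$$

Finally, $7^J\varepsilon\le2\delta(X+R^2)$. For small $\delta$, both assertions follow. $\square$

### 5.3 Convergence proof

We combine a descent estimate for the augmented Lagrangian with an estimate for the distance to a saddle point. Descent of the augmented Lagrangian under a small dual step was also used, together with error bounds, by Hong and Luo [11]. No error bound is needed here.

**Proof of Theorem 5.1.** Define

$$\Phi_k=F_k(x^k),\qquad H_k=P\Phi_k+\tfrac12P^2\sigma_k^2,\qquad E_k=\tfrac12\|x^k\|^2+\frac{\bar p}{2\gamma}\|\lambda^k\|^2 .$$

Apply (5.5) to the whole period with $z=x^0$. By (5.4) and Lemma 5.4, there is an absolute constant $C_1$ such that

$$H_N-H_0\le-\tfrac12Y+C_1\delta(X+Y).\tag{5.8}$$

We next estimate $E_N-E_0$. Inequality (5.2) with $z=0$ and the multiplier update give

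$$\tfrac12\|x^k\|^2-\tfrac12\|x^{k-1}\|^2\le-p_kF_{k-1}(x^k)+2p_kR^2,$$

$$\frac1{2\gamma}\big(\|\lambda^k\|^2-\|\lambda^{k-1}\|^2\big)=F_{k-1}(x^k)-f(x^k)-\frac{1-\gamma}2\|r^k\|^2 .$$

We have $\gamma\le1/2$, $\|r^k\|^2\ge X/2-R^2$ and $\sum_{k=1}^N(\bar p-p_k)=0$. Summation therefore yields

$$E_N-E_0+\bar p\sum_{k=1}^Nf(x^k)+\frac P8X\le\sum_{k=1}^N(\bar p-p_k)\big(F_{k-1}(x^k)-\Phi_0\big)+3PR^2.\tag{5.9}$$

By (5.4) and $G^0\in\partial F_0(x^0)$,

$$F_{k-1}(x^k)-\Phi_0\ge-\sigma_0R-N\varepsilon .$$

By (5.2) with $z=x^0$, together with $p_k\ge1/\rho$ and (5.4),

$$F_{k-1}(x^k)-\Phi_0\le(2+\rho/2)R^2+N\varepsilon .$$

Lemma 5.4 thus gives $|F_{k-1}(x^k)-\Phi_0|\le C(Y+\delta X)$. Since $\sum_k|\bar p-p_k|\le2P$, there is an absolute constant $C_2\ge1$ such that

$$E_N-E_0+\bar p\sum_{k=1}^Nf(x^k)+\frac P8X\le C_2P(Y+\delta X).\tag{5.10}$$

Set $U_k=E_k+4C_2PH_k$. Adding $4C_2P$ times (5.8) to (5.10) shows that, if $\delta_0$ is small enough,

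$$U_N+\bar p\sum_{k=1}^Nf(x^k)+\frac P{16}(X+Y)\le U_0.\tag{5.11}$$

Since $f\ge0$, we have $\Phi_k\ge-\frac12\|\lambda^k\|^2$. Also $\gamma P^2/\bar p=\gamma NP\le2\delta$. After a last reduction of $\delta_0$, it follows that

$$U_k\ge\tfrac12\|x^k\|^2+\frac{\bar p}{4\gamma}\|\lambda^k\|^2 .$$

Return to the original numbering and sum (5.11) over all periods after the first. This gives $f(x^k)\to0$, $r^{nN}\to0$ and $\sigma_{nN}\to0$. By Lemma 5.4, the radii $R$ of successive periods tend to zero. Hence $d^k\to0$ and $r^k\to0$. The reference saddle point was arbitrary, so Lemma 2.1 applies with $V_n=U_{nN}$. $\square$

## 6 Application to full Jacobian splitting

### 6.1 Multi-block model

Consider the separable problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\},\tag{6.1}$$

with closed proper convex functions $\theta_i$ and closed convex sets $X_i$. Assume that it has a saddle point and that each $A_i$ has full column rank. For parameters $s_k>-1$, the regularized Jacobian scheme computes, in parallel for $i=1,\dots,m$,

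$$x_i^k=\arg\min_{x_i\in X_i}\Big\{\mathcal L_\beta(x_1^{k-1},\dots,x_i,\dots,x_m^{k-1},\lambda^{k-1})+\frac{s_k\beta}2\|A_i(x_i-x_i^{k-1})\|^2\Big\},\tag{6.2}$$

and then updates $\lambda$ as in (1.2). For a constant parameter, the optimal condition from [9] is $s>(2+\gamma)m/4-1$.

### 6.2 How small could $s_k$ be?

**Corollary 6.1.** *Let $\gamma\in(0,2)$, and let $s_k$ alternate between $s_+$ and $s_-$, where*

$$1\le\frac{1+s_+}{1+s_-}\le\nu(\gamma).$$

*Then (6.2) converges to a saddle point for all such problems (6.1), all $\beta>0$ and all starting points if and only if*

$$\frac{s_++s_-}2>\frac{(2+\gamma)m}4-1.\tag{6.3}$$

**Proof.** Put $A=(A_1,\dots,A_m)$. For $m'>m$, set

$$M=m'\beta\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m),\qquad\tau_k=\frac{1+s_k}{m'}.\tag{6.4}$$

The Cauchy–Schwarz inequality and the rank assumption give $M\succ\beta A^TA$. With this choice, (6.2) and the primal step of (1.2) have the same optimality conditions. If (6.3) holds, then (1.5) holds for $m'$ close to $m$, and Theorem 1.1 applies.

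Conversely, take $\theta_i=0$, $X_i=\mathbb R$, $A_i=1$, $b=0$ and $\beta=1$. The pair $(\sum_ix_i^k,\lambda^k)$ follows (4.1) with $a_k=m/(1+s_k)$, and it vanishes at every saddle point. If (6.3) fails, the first expression in (4.2) is nonpositive. Then $T_2T_1$ has a real eigenvalue at least $1$, so this pair need not tend to zero. $\square$

For $\gamma=1$, one may therefore take any $s_->m/2-1$ and $s_+=2s_-+1$, whereas a constant parameter must exceed $3m/4-1$. Through (6.4), Theorem 5.1 applies to (6.2) as well.

## 7 Conclusions

The bound $(2+\gamma)/4$ is optimal for a constant proximal parameter, but periodic parameters can pass it. For two alternating values satisfying (1.4), it is the exact bound on their average. This gives a larger mean primal step size for every $\gamma\in(0,2)$, with subproblems of the same form. For longer periods, the attainable mean step size tends to infinity as $\gamma\to0$.

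We have not determined the best mean step size. The ratio bound (1.4) is not claimed to be sharp, and there is a gap between the order $\gamma^{-\alpha}$ attained in Section 5 and the upper bound $4/\gamma$. The long-period construction needs a very small dual step, so we do not claim that it is faster in practice than a well-chosen constant pair $(\tau,\gamma)$.
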